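# SELF-ENFORCING DYNAMIC PORTFOLIO SELECTION: THE MULTI-PERIOD MEAN-VARIANCE FRONTIER WITH VANISHING COMMITMENT

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-period efficient frontier of Li and Ng presumes that the investor can bind her future trades. Without that power, backward induction gives a unique equilibrium, which is in general inefficient. This paper determines how little commitment restores the frontier.

The market has a riskless asset, trading is unconstrained, risk aversion is constant, and policies may depend on past trades. A fixed horizon is divided into $T$ periods. Every trade but the last must be strictly optimal when it is made, and the last may miss its optimum by less than $\varepsilon$. If $\log\log(1/\varepsilon)=o(T)$, every point of the frontier is attained as $T\to\infty$. This holds for i.i.d. returns with finite fourth moments. It also holds under arbitrary serial dependence when standardized returns are bounded and conditional Sharpe ratios are of order $T^{-1/2}$.

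In the i.i.d. case the doubly exponential scale is sharp, and the intermediate frontiers are found in closed form. If $T\varepsilon\to0$ and $\log\log(1/\varepsilon)=o(\sqrt T)$, the least equilibrium loss is asymptotic to an explicit constant times $T^{-1/2}$. If trading dates also accumulate geometrically at the horizon, exact equilibria approach the frontier with no commitment at all.

**Key Words:** Multi-period mean-variance formulation, time inconsistency, commitment, subgame perfect equilibrium.

## 1 Introduction

Markowitz's criterion was carried to many periods by Li and Ng [16] and to continuous time by Zhou and Li [21]. With a riskless asset, independent returns and one-period Sharpe ratios $\theta_t$, the policy of [16] earns the squared Sharpe ratio $\prod_t(1+\theta_t^2)-1$. However, variance lacks the smoothing property of expectation, and an investor who applies the same criterion at a later date wants to leave this policy.

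Following Strotz [20], Basak and Chabakauri [2] treated the investor at different dates as different players. Their equilibrium earns only $\sum_t\theta_t^2$. This approach has been developed by Björk and Murgoci [6], Czichowsky [11], Hu et al. [13] and Ni et al. [17], among many others surveyed by He and Zhou [12]. Uniqueness theorems appear in [11] and [13]. Proposals for closing the gap alter the objective throughout the horizon, through penalties in Cui et al. [10] or through moving preferences in Karnam et al. [14].

To our knowledge, the amount of commitment that the frontier requires has not been determined. This paper shows that, in the frequently traded markets described in the abstract, a negligible commitment concerning the last trade is enough. The objectives at all other dates are untouched. For i.i.d. returns, a tolerance $\varepsilon$ costs about $\log_2\log_2(1/\varepsilon)$ periods of compounding, up to $o(T)$ periods, and no policy does better. When this number is $o(T)$, every feasible mean-variance pair, efficient or not, is a limit of equilibrium outcomes. The uniqueness of the time-consistent solution is therefore extremely fragile once the investor remembers her own trades.

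Several ideas are borrowed from game theory. Radner [18] and Benoit and Krishna [4] showed how approximate optimality or terminal multiplicity supports cooperation in finitely repeated games. The enlargement of a small terminal slack by backward induction in smooth games is due to Chou and Geanakoplos [8] and Conlon [9]. The recursion on continuation values follows Abreu et al. [1]. Self-punishment under present bias is studied by Bernheim et al. [5], and stability of time-inconsistent stopping by Bayraktar et al. [3]. In the present problem each player moves once, all use the same criterion, and the incentives come from the variance of a conditional mean.

Section 2 formulates the game and Section 3 states the main results. Section 4 derives the equilibrium frontiers, and Section 5 derives the exact efficiency loss. Section 6 treats enforcement that harms no later player, and markets with no last trading date. Examples are given in Section 7 and conclusions in Section 8.

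## 2 Mean-Variance Formulation without Commitment

There are $n$ risky assets and one asset with a deterministic return. With all amounts expressed in date-$T$ money, wealth obeys

$$x_{t+1}=x_t+P_t'u_t,\qquad t=0,\dots,T-1,$$

where $u_t\in\mathbb R^n$ is the portfolio and $P_t$ is the vector of discounted excess returns.

In each period a market signal, which includes $P_t$, is drawn from a Borel transition kernel. A *market history* lists the past signals. A *history* lists the past signals and portfolios. The operators $E_t$, $Var_t$ and $Cov_t$ are computed from the kernels, so they are defined at every history. The symbol $\|\cdot\|$ denotes the $L^2$ norm, conditional on a history when one is specified.

Assume that $\mu_t=E_tP_t\ne0$ and that $\Sigma_t=Cov_t(P_t)$ is finite and positive definite. Define

$$\theta_t=(\mu_t'\Sigma_t^{-1}\mu_t)^{1/2},\qquad q_t=\Sigma_t^{-1}\mu_t/\theta_t,\qquad \xi_t=q_t'(P_t-\mu_t).$$

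A *policy* measurably assigns a portfolio to every history. Its one-period gains must be square integrable from every history and after every choice of the current portfolio. A *plan* is a policy that depends on the market history alone. The investor at date $t$, called player $t$, chooses $u_t$ and evaluates

$$J_t=E_t(x_T)-\tfrac12Var_t(x_T).$$

Any other constant positive weight on the variance reduces to this one by a change of monetary unit.

**Definition** A policy is an *$\varepsilon$-equilibrium* if at no history can the current player gain more than $\varepsilon$ by changing her portfolio, given that later players follow the policy. It is a *terminal $\varepsilon$-equilibrium* if

- at every history before date $T-1$, the prescribed portfolio is the unique best choice;
- at every history at date $T-1$, it falls short of the best choice by less than $\varepsilon$.

Suppose that a fine of $\varepsilon$ is charged whenever the last trade departs from a given terminal $\varepsilon$-equilibrium. By backward induction, that policy becomes the unique exact equilibrium, and the fine is never paid. In this sense $\varepsilon$ measures commitment. For comparison, under an expected utility criterion every $\varepsilon$-equilibrium has a value within $T\varepsilon$ of the exact one.

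### The time-consistent plan

Put $\hat m_T=0$ and

$$\hat u_t=\Sigma_t^{-1}\big(\mu_t-Cov_t(P_t,\hat m_{t+1})\big),\qquad \hat m_t=\mu_t'\hat u_t+E_t\hat m_{t+1}.$$

This is the solution of [2] and [11]. We assume that it has the integrability required of a plan. The innovation $I_t=P_t'\hat u_t+\hat m_{t+1}-\hat m_t$ satisfies

$$E_tI_t=0,\qquad Cov_t(P_t,I_t)=\mu_t.\tag{1}$$

For any policy and history, put $d_t=u_t-\hat u_t$. Let $m_t$ and $j_t$ be the amounts by which $E_t(x_T)$ and $J_t$ exceed their values under $\hat u$ from the same history.

**Lemma 1** *We have $m_T=j_T=0$, $m_t=\mu_t'd_t+E_tm_{t+1}$, and*

$$j_t=E_tj_{t+1}-Cov_t(I_t,m_{t+1})-\tfrac12Var_t(P_t'd_t+m_{t+1}).\tag{2}$$

**Proof** The first two assertions are immediate. The law of total variance gives $J_t=E_tJ_{t+1}-\frac12Var_t(E_{t+1}x_T)$. Subtracting the same identity for $\hat u$ yields

$$j_t=\mu_t'd_t+E_tj_{t+1}-\tfrac12\big[Var_t(I_t+P_t'd_t+m_{t+1})-Var_t(I_t)\big].$$

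Expand the variance and use (1). Q.E.D.

Backward induction in (2) shows that $\hat u$ is the only $0$-equilibrium, even among policies with memory.

### The efficient plan

We recall the solution under commitment, due to [16] for independent returns; see [19] and [7] for dependent returns. Suppose that the $\theta_t$ are bounded. Put $L_T=1$ and

$$L_t=\min_{k\in\mathbb R^n}E_t\big[L_{t+1}(1-P_t'k)^2\big],$$

with minimizer $k_t$. Since $\min_kE_t(1-P_t'k)^2=1/(1+\theta_t^2)$, we have

$$e^{-(T-t)\bar\theta^2}\le L_t\le1\qquad\text{if all }\theta_s\le\bar\theta.\tag{3}$$

Set $Z_0=1/L_0$, $Z_{t+1}=Z_t(1-P_t'k_t)$ and $u_t^*=Z_tk_t$. The total gain of $u^*$ is $G^*=Z_0-Z_T$.

The first-order condition for $k_t$ shows that $L_tZ_t$ and $L_tZ_t^2$ are martingales, and that $E(Z_TG)=0$ for the gain $G=x_T-x_0$ of any policy. As $EZ_T=1$, it follows that $Cov(G^*,G)=EG$. Hence

$$J^*-J_0=\tfrac12Var(G-G^*),\qquad (EG)^2\le(Z_0-1)Var(G),\tag{4}$$

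where $J^*=x_0+(Z_0-1)/2$ is the optimal value. The gains $bG^*$, $b\ge0$, trace out the efficient frontier.

We shall often split the gain of positions $z_s$ over a block of dates into

$$M=\sum_s z_s'(P_s-\mu_s),\qquad B=\sum_s z_s'\mu_s.$$

If $\sum_s\theta_s^2\le K$ on the block, orthogonality and the Cauchy-Schwarz inequality give

$$\|M\|^2=E\sum_s z_s'\Sigma_sz_s,\qquad \|B\|\le\sqrt K\,\|M\|.\tag{5}$$

## 3 The Equilibrium Frontier

The results are stated here and derived in the next two sections. Tolerances lie in $(0,1/4]$, and we write

$$\ell=\ell(\varepsilon)=\lceil\log_2\log_2(1/\varepsilon)\rceil .$$

The first result is not asymptotic. It assumes constants $\theta,\kappa\in(0,1]$ such that, at every history,

$$\theta\le\theta_t\le\theta/\kappa,\qquad E_t|I_t|\ge\kappa\theta.\tag{H}$$

**Theorem 1** *Assume (H). Let $r\ge1$ be an integer with $\tau=T-\ell-r\ge0$. Let $v$ be a plan that coincides with $\hat u$ from date $\tau$ on. Suppose that its values $j_t^v$ satisfy*

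$$j_t^v>-\kappa^4\theta^4r^3/24\tag{6}$$

*at every market history with $t<\tau$. Then $v$ is the outcome of a terminal $\varepsilon$-equilibrium.*

The other results concern frequent trading over a fixed horizon. Fix $\Theta>0$, put $\theta=\sqrt{\Theta/T}$, and let $T\to\infty$ in one of two settings.

**(A) Dependent returns.** For some $\kappa\in(0,1]$ independent of $T$, and at every history, $\theta\le\theta_t\le\theta/\kappa$ and

$$|u'(P_t-\mu_t)|\le\kappa^{-1}(u'\Sigma_tu)^{1/2}\quad\text{for all }u.$$

The serial dependence is otherwise arbitrary.

**(B) I.i.d. returns.** The signals are the returns. After a linear change of portfolio coordinates, $P_t=\theta q+\eta_t$ with $q$ a fixed unit vector. The $\eta_t$ are independent copies of a fixed vector $\eta$ with mean zero, identity covariance and finite fourth moments. Put $\xi=q'\eta$ and $\kappa=E|\xi|$.

In both settings $\hat u$ has the required integrability, and (H) holds for large $T$. In (A), equation (1) gives $\theta_t=Cov_t(\xi_t,I_t)\le E_t|I_t|/\kappa$. In (B), $\hat u_t=\theta q$ and $I_t=\theta\xi_t$.

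**Theorem 2** *In (A) or (B), suppose that $\ell(\varepsilon_T)=o(T)$. For each $b\ge0$ there are terminal $\varepsilon_T$-equilibria with*

$$\|x_T-x_0-bG^*\|\to0.$$

*In particular, for $b=1$ they satisfy $J^*-J_0\to0$.*

The doubly exponential scale cannot be improved, even if every player is granted the tolerance. For $0\le\alpha<1$ define

$$\Omega_\alpha=\big\{(\alpha\Theta+\bar m,\ \alpha\Theta+\bar v):\ \bar m^2\le(e^{(1-\alpha)\Theta}-1)\,\bar v\big\}.$$

The set $\Omega_0$ is the limit of the whole feasible region under commitment.

**Theorem 3** *In (B), suppose that $\ell(\varepsilon_T)/T\to\alpha\in[0,\infty]$.*

*(i) If $\alpha<1$, the finite limit points of $(E(x_T)-x_0,Var(x_T))$ along $\varepsilon_T$-equilibria form exactly the set $\Omega_\alpha$. Each point of $\Omega_\alpha$ is a limit along terminal $\varepsilon_T$-equilibria.*

*(ii) If $\alpha>1$, this pair tends to $(\Theta,\Theta)$ along every sequence of $\varepsilon_T$-equilibria.*

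The loss that remains in Theorem 2 can also be found. In (B), let $W$ range over measurable functions of $\eta$, and define

$$F(y,W)=Cov(\xi,W)+\tfrac12Var(y'\eta+W),\qquad \psi(a)=\inf_{y\in\mathbb R^n}\ \sup_{|W|\le a}F(y,W).$$

Define $\varphi$ and $\rho$ by

$$\int_0^{\varphi(s)}\frac{da}{\sqrt{2\psi(a)}}=s,\qquad \rho(s)=\varphi'(s)=\sqrt{2\psi(\varphi(s))}.\tag{7}$$

Let $Y$ be lognormal with $EY=1$ and $Var(\log Y)=\Theta$, and put

$$\Gamma=\frac12\int_0^\infty E\big[(|Y-1|-\rho(s))_+^2\big]\,ds.$$

**Theorem 4** *In (B), suppose that $T\varepsilon_T\to0$ and $\ell(\varepsilon_T)=o(\sqrt T)$. Then $0<\Gamma<\infty$ and*

$$\inf\,(J^*-J_0)=(\Gamma+o(1))\sqrt{\Theta/T},$$

*whether the infimum is taken over all $\varepsilon_T$-equilibria or over the terminal ones.*

## 4 Derivation of the Equilibrium Frontier

The construction uses two continuation policies with equal values and different means. A player who inherits one of them does not care which it is. Her predecessor does care if the choice between them is tied to the market return, because this changes her variance.

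Define $f_i=2^{-2^{\ell-i}}$ for $1\le i\le\ell$, and $f_{\ell+p}=p/2$ for $p\ge1$. Then

$$f_1^2\le\varepsilon,\qquad f_{i+1}^2<2(f_1+\dots+f_i).\tag{8}$$

Indeed, $f_{i+1}^2=f_i$ for $i<\ell$, and $p^2/4<1+p(p-1)/2$ for $p\ge1$.

For $t\ge\tau=T-\ell-r$ put

$$D_t=\kappa\theta^2f_{T-t},\qquad \delta_t=\frac{\theta D_t}{\theta_t},\qquad a_t=\theta\sum_{s=t}^{T-1}D_s,\qquad c_t=\frac12E_t\sum_{s=t}^{T-1}\delta_s^2 .$$

The *two-mode policy* carries a sign $\sigma\in\{-1,1\}$ and prescribes $d_t=\sigma\delta_tq_t$. If player $t$ obeys, the sign is kept. Otherwise the next sign is $\operatorname{sgn}(I_t)$, where $\operatorname{sgn}(0)=1$.

**Lemma 2** *Under (H), the two-mode policy is a terminal $\varepsilon$-equilibrium from date $\tau$ on, for either initial sign. It has $m_t=\sigma a_t$ and $j_t=-c_t$. Moreover,*

$$a_\tau\ge\kappa\theta^3r^2/4,\qquad c_\tau\ge\kappa^4\theta^4r^3/24.$$

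**Proof** Under obedience $\mu_t'd_t=\sigma\theta D_t$, so $m_{t+1}=\sigma a_{t+1}$ is not random. Then (2) gives $j_t=-E_tc_{t+1}-\delta_t^2/2=-c_t$, whatever the sign.

After any other choice at a date $t<T-1$, we have $m_{t+1}=a_{t+1}\operatorname{sgn}(I_t)$. By (2), the value of that choice is at most

$$-E_tc_{t+1}-a_{t+1}E_t|I_t|\le-E_tc_{t+1}-\kappa\theta a_{t+1}.$$

By (8), $\delta_t^2\le D_t^2<2\kappa\theta a_{t+1}$. Obedience is therefore the unique best choice. The last player loses $\delta_{T-1}^2/2\le f_1^2/2<\varepsilon$.

The two bounds follow from $f_{\ell+p}=p/2$ and $\delta_t\ge\kappa D_t$. Q.E.D.

**Proof of Theorem 1** Before date $\tau$, prescribe $v$ as long as every player has obeyed. If all obey until $\tau$, prescribe $\hat u$ from then on, whatever happens. After a deviation before $\tau$, prescribe $\hat u$ until $\tau$, whatever happens, and then start the two-mode policy with sign $+1$.

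From date $\tau$ on, the equilibrium conditions follow from Lemmas 1 and 2.

Consider a player $t<\tau$ who moves after a deviation. Whatever she does, $m_{t+1}=a_\tau$ and $j_{t+1}=-E_{t+1}c_\tau$. Her value is

$$-E_tc_\tau-\tfrac12d_t'\Sigma_td_t,\tag{9}$$

which is uniquely maximized at $d_t=0$.

If there has been no deviation, she obtains $j_t^v$ by obeying and (9) otherwise. Obedience is strictly better by (6) and Lemma 2. Q.E.D.

**Proof of Theorem 2** Take $r=\lceil T^{9/10}\rceil$, $R=T^{1/10}$ and $\tau=T-\ell-r$. Put $\lambda=e^{-\Theta/\kappa^2}$ and $K=(T-\tau)\theta^2/\kappa^2$. Then $K\to0$, and (3) gives $L_t\ge\lambda$ and $1-L_\tau\le K$.

*Step 1: the final block is negligible.* Condition on a history at $\tau$, and split the remaining gain of $\hat u$ as $\hat G=M+B$. We have $\hat G-E_\tau\hat G=\sum_{s\ge\tau}I_s$, so (1) gives $Cov_\tau(\hat G,M)=E_\tau B$. By (5),

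$$\|M\|^2=E_\tau B-Cov_\tau(B,M)\le\sqrt K\,\|M\|+\sqrt K\,\|M\|^2.$$

Hence $\|\hat G\|\le3\sqrt K$ once $K\le1/4$.

*Step 2: large values of $Z$ are negligible.* We claim that

$$E\big[Z_T^2;\ \max_t|Z_t|>R\big]\to0.\tag{10}$$

In (B), $Z_t=(1+\theta^2)^{T-t}Y_t$ with $Y_t=\prod_{s<t}(1-\theta\xi_s)$. The martingale $Y_t$ is bounded in $L^4$ uniformly in $T$, so Doob's inequality gives (10).

In (A) we use the stopping argument familiar from reverse Hölder inequalities. Let $s$ be a stopping time with $Z_s\ne0$. Let $s'$ be the first later date at which $|Z|>2|Z_s|$, with $s'=\infty$ if there is none. Then

$$L_sZ_s=E_s[L_{s'}Z_{s'};\,s'<\infty]+E_s[Z_T;\,s'=\infty].$$

Since $LZ^2$ is a martingale, the first term is at most $L_s|Z_s|/2$ in absolute value. Therefore

$$E_s[Z_T^2;\,s'=\infty]\ge L_s^2Z_s^2/4\ge(\lambda/4)E_sZ_T^2 .$$

Starting from date 0, the event that $p$ successive doublings occur thus carries at most the fraction $(1-\lambda/4)^p$ of $EZ_T^2\le1/\lambda$.

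Also $E_t(1-P_t'k_t)^2\le1/\lambda$, so (A) gives $|1-P_t'k_t|\le C_0=(1+1/\kappa)/\sqrt\lambda$. If fewer than $p$ doublings occur, then $\max_t|Z_t|\le(2C_0)^p/\lambda$. This proves (10).

*Step 3: the plan.* Let $\zeta$ be the earlier of $\tau$ and the first date with $|Z_t|>R$. Let $v$ equal $bu^*$ before $\zeta$, zero from $\zeta$ until $\tau$, and $\hat u$ from $\tau$ on. Its gain differs from $bG^*$ by $b(Z_T-Z_\zeta)+\hat G$. The two martingale properties give

$$E(Z_T-Z_\zeta)^2=E[Z_\zeta^2(1-L_\zeta)]\le\frac K{\lambda^2}+\frac1\lambda E\big[Z_T^2;\ \max_t|Z_t|>R\big]\to0.$$

At any market history with $t<\tau$, the remaining gain of $v$ has norm at most $|b|R(1+\lambda^{-1/2})+3\sqrt K$. By (4), applied from date $t$, the plan $\hat u$ has $J_t-x_t\le1/(2\lambda)$. Hence $j_t^v\ge-CR^2$ for a constant $C$.

Now $R^2=T^{1/5}$, while $\theta^4r^3$ is of order $T^{7/10}$. So (6) holds for large $T$, and Theorem 1 applies. The last assertion follows from (4). Q.E.D.

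**Proof of Theorem 3** *Attainability.* Let $\alpha<1$ and put $S^2=e^{(1-\alpha)\Theta}-1$. Given $\bar m^2\le S^2\bar v$, set $b=\bar m/S^2$ and $\tilde b=(\bar v-\bar m^2/S^2)^{1/2}$. Take $r$, $R$ and $\tau$ as above.

On the first $\tau$ dates, hold the sum of two positions:

- $b$ times the efficient plan for the horizon $\tau$, stopped when its process $|Z|$ exceeds $R$;
- the deterministic position $\tilde b(-1)^tq/\sqrt\tau$.

By Steps 2 and 3, stopping changes the first gain by $o(1)$ in $L^2$. The second gain has variance $\tilde b^2$ and mean $o(1)$. Its covariance with the efficient gain equals its mean. The sum therefore has limiting mean $\bar m$ and variance $\bar v$.

From $\tau$ on use $\hat u$. This adds an independent gain whose mean and variance tend to $\alpha\Theta$. Again $j_t^v\ge-CR^2$, so Theorem 1 applies.

*Necessity.* Consider any $\varepsilon$-equilibrium. Suppose that $|m_{t+1}|,|j_{t+1}|\le N$ at all histories, where $\varepsilon\le N\le1$. Comparison with the choice $d_t=0$ in (2) gives $j_t\ge-7N/2$. On the other hand,

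$$j_t\le2N-\tfrac12Var_t(P_t'd_t+m_{t+1}).$$

This variance is therefore at most $11N$. It follows that $|d_t|\le\sqrt{11N}+N\le5\sqrt N$, and then that $|m_t|,|j_t|\le6\sqrt N$.

Put $N_i=36\,\varepsilon^{2^{-i}}$, so that $N_{i+1}=6\sqrt{N_i}$. By induction, $|d_{T-i}|\le N_i$ at all histories as long as $N_{i-1}\le1$.

Let $p=\lceil\sqrt T\rceil$ and $k=\min\{T,(\ell-1-p)_+\}$. Since $\varepsilon<2^{-2^{\ell-1}}$, we obtain $|d_t|\le36\cdot2^{-2^p}$ on the last $k$ dates. By (5), the gain on those dates differs from that of $\hat u$ by $o(1)$ in $L^2$.

The gain of $\hat u$ on those dates is independent of the earlier gain, and its mean and variance both equal $k\theta^2$. The earlier gain obeys the inequality in (4) with $Z_0=(1+\theta^2)^{T-k}$. If $\alpha<1$, then $k/T\to\alpha$, which gives (i). If $\alpha>1$, then $k=T$ for large $T$, which gives (ii). Q.E.D.

## 5 Derivation of the Efficiency Loss

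This section proves Theorem 4. In (B) the efficient plan is

$$u_t^*=\hat u_t+\theta Q_tq,\qquad Q_t=(1+\theta^2)^{T-t-1}Y_t-1 .$$

The $Q_t$ are uniformly bounded in $L^4$. For fixed $S$, we have $\|Q_t-(Y_T-1)\|\to0$ uniformly over $T-t\le S/\theta$. Also $Y_T$ converges in law to $Y$, by expansion of the logarithm and the central limit theorem.

Consider any policy at a history of date $t=T-i$. Split the gain of the positions $d_s$, $s\ge t$, into $M+B$, and let $\hat G=\sum_{s\ge t}\theta(\theta+\xi_s)$. Since $Cov_t(\hat G,M)=E_tB$, we have

$$j_t=-Cov_t(\hat G,B)-\tfrac12Var_t(M+B).$$

With $K=\theta^2i$, estimate (5) now gives

$$j_t\ge-K\|M\|-\tfrac12(1+\sqrt K)^2\|M\|^2,\tag{11}$$

$$j_t\le K\|M\|-\tfrac12(1-\sqrt K)^2\|M\|^2\qquad\text{if }K\le1.\tag{12}$$

Furthermore, if $d_t=\theta y$ and $m_{t+1}=\theta W(\eta_t)$, then (2) reads

$$j_t=E_tj_{t+1}-\theta^2F(y,W).\tag{13}$$

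**Lemma 3** *The function $\psi$ is continuous and nondecreasing, and $\kappa a\le\psi(a)\le\kappa a+a^2/2$. For $a>0$ and $0<\beta<1$ there is a jointly measurable sign $\sigma(y,\eta)\in\{-1,1\}$ such that*

$$F(y,a\sigma(y,\cdot))>\beta^2\psi(a)\quad\text{for all }y.$$

**Proof** Monotonicity is clear. The two bounds follow from the choices $W=a\operatorname{sgn}\xi$ and $y=0$, respectively.

Since $F(y,0)=|y|^2/2$, for $a\le a_0$ the infimum may be restricted to $|y|\le1+a_0$. There $F(y,aW)$ is Lipschitz in $a$, uniformly over $y$ and $|W|\le1$. This gives continuity.

The functional $F(y,\cdot)$ is convex, with gradient $g=\xi+y'\eta+W-EW$ at $W$. For $|W|\le a$ it follows that $F(y,a\operatorname{sgn}g)\ge F(y,W)$. Thus the open sets $\{y:F(y,a\sigma)>\beta^2\psi(a)\}$, indexed by sign functions $\sigma$, cover $\mathbb R^n$. Take a countable subcover and use its first member that contains $y$. Q.E.D.

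These bounds show that (7) defines $\varphi$ on $[0,\infty)$. They also show that $\rho$ is continuous and nondecreasing, with $\rho(0)=0$ and $\rho(s)\ge\kappa s$. Hence $0<\Gamma\le E|Y-1|^3/(6\kappa)$. Note also that $\sqrt{2\psi(a)+1}\le1+a$.

### Upper bound on the loss

Fix $\beta\in(1/2,1)$. Constants in this part may depend on $\beta$. Define $y_1=\kappa\theta f_1$ and

$$A_i=\theta\sum_{p\le i}y_p,\qquad y_{i+1}=\beta\sqrt{2\psi(A_i)},\qquad C_i=\frac{\theta^2}2\sum_{p\le i}y_p^2 .$$

Use a two-mode policy with $d_{T-i}=\sigma\theta y_iq$. After a deviation to $\theta y$ at date $T-i$, $i\ge2$, choose the next sign by Lemma 3 with $a=A_{i-1}$.

This policy has $m_{T-i}=\sigma\theta A_i$ and $j_{T-i}=-C_i$. By (13), a deviation is worth strictly less than

$$-C_{i-1}-\theta^2\beta^2\psi(A_{i-1})=-C_i.\tag{14}$$

The last player loses less than $\varepsilon$. The policy is therefore a terminal $\varepsilon$-equilibrium.

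Induction using (8) and $\psi(a)\ge\kappa a$ gives $y_i\ge\beta^2\kappa\theta f_i$. Since $\ell\theta\to0$, there is $c>0$ such that, for large $T$,

$$y_i\ge c\,\theta i,\qquad C_i\ge c\,\theta^4i^3\qquad\text{whenever }\theta i\ge1-\beta.\tag{15}$$

As functions of $s=\theta i$, the linear interpolations of $A_i$ are uniformly bounded and Lipschitz on compact intervals. Every subsequential limit solves $A'=\beta\sqrt{2\psi(A)}$ with $A(0)=0$. It is positive for $s>0$, because $y_i\ge\beta^2\kappa\theta f_i$. Separation of variables identifies it as $\varphi(\beta s)$. Thus $y_{\lceil s/\theta\rceil}\to\beta\rho(\beta s)$.

Now put

$$\bar y_i=\begin{cases}0,&\theta i<1-\beta,\\ \min\{\beta y_i,\ \theta^{-2/3}\},&\theta i\ge1-\beta.\end{cases}$$

Write $[z]_R$ for the projection of $z$ onto $[-R,R]$. Prescribe the plan

$$d_{T-i}=\theta\,[Q_{T-i}]_{\bar y_i}\,q$$

until someone deviates. After a deviation, enter the two-mode policy with the sign given by Lemma 3.

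By (14), this is a terminal $\varepsilon$-equilibrium if the plan has $j_{T-i}\ge-C_i$ at every market history. When $\theta i<1-\beta$, its value is zero. Otherwise use (11). We have $\|M\|^2\le2\beta^2C_i$, so (15) gives $K\|M\|=O(i^{-1/2})C_i=o(C_i)$. For the remaining term there are two cases.

- If $i\le\theta^{-7/4}$, it is at most $(1+\theta^{1/8})^2\beta^2C_i$.
- If $i>\theta^{-7/4}$, then $K\le\Theta$ and $\|M\|^2\le\theta^{2/3}i=O(\theta^{1/6})C_i$.

Hence $j_{T-i}\ge-C_i$ for all $i$ when $T$ is large.

It remains to compute the loss. Put $H_i=E[(|Q_{T-i}|-\bar y_i)_+^2]$. These numbers are bounded. The fourth-moment bound and (15) give

$$H_i=O\big((\theta i)^{-2}+\theta^{4/3}\big)\qquad\text{for }\theta i\ge1-\beta.$$

Applying (5) separately to the two ranges of $i$ yields

$$\|G-G^*\|\le(1+\theta^{1/8})\Big(\theta^2\sum_{i\le\theta^{-7/4}}H_i\Big)^{1/2}+(1+\sqrt\Theta)\Big(\theta^2\sum_{i>\theta^{-7/4}}H_i\Big)^{1/2}.$$

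The second term is $o(\sqrt\theta)$. In the first, the cap $\theta^{-2/3}$ contributes only $o(\theta)$ inside the bracket, and dominated convergence applies to the rest. By (4),

$$\limsup\frac{J^*-J_0}\theta\le\frac12\int_0^\infty E\Big[\big(|Y-1|-\beta\rho(\beta s)1_{\{s\ge1-\beta\}}\big)_+^2\Big]ds .$$

The right side decreases to $\Gamma$ as $\beta\uparrow1$. This half of the proof did not use $T\varepsilon_T\to0$.

### Lower bound on the loss

Fix $S>0$ and $\delta\in(0,1)$. Redefine

$$A_0=\delta,\qquad y_i=\sqrt{2\psi(A_{i-1})+\delta},\qquad A_i=A_{i-1}+\theta y_i .$$

The $y_i$ are nondecreasing and at least $\sqrt\delta$. For $i\le S/\theta$ they are bounded in terms of $S$.

Take $T$ large, so that in particular $\varepsilon_T\le\delta\theta^2/2$, and consider any $\varepsilon_T$-equilibrium. We claim that

$$|m_{T-i}|\le\theta A_i\quad\text{at all histories, for }i\le S/\theta.\tag{16}$$

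This is clear for $i=0$. Suppose that it holds for all indices below $i$. Every player may choose any $y$ in (13), so for $p\le i$,

$$j_{T-p}\ge-\sum_{k\le p}\big(\theta^2\psi(A_{k-1})+\varepsilon_T\big)\ge-\frac{\theta^2}2\sum_{k\le p}y_k^2 .$$

The right side is $O(\theta)$, and $K\le S\theta$ in (12). That inequality first gives $\|M\|=O(\sqrt\theta)$. It then gives

$$\|M\|^2\le\theta^2\sum_{k\le p}y_k^2+C\theta^{3/2}$$

at every history of date $T-p$, where $C$ depends only on $S$.

Fix a history at date $T-i$, and put $g_p=(E_{T-i}|d_{T-p}|^2)^{1/2}/\theta$. Taking conditional expectations gives

$$\sum_{k\le p}(g_k^2-y_k^2)\le C\theta^{-1/2}\qquad\text{for all }p\le i.$$

Summation by parts shows that, for any weights $w_1\ge\dots\ge w_i\ge0$,

$$\sum_{p\le i}w_p(g_p^2-y_p^2)\le w_1C\theta^{-1/2}.\tag{17}$$

Use $g_p\le y_p+(g_p^2-y_p^2)/(2y_p)$ and take $w_p=1/(2y_p)$. Then

$$\frac{|m_{T-i}|}\theta\le\theta\sum_{p\le i}g_p\le\theta\sum_{p\le i}y_p+\frac{C\sqrt\theta}{2\sqrt\delta}\le A_i$$

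for $T$ large in terms of $S$ and $\delta$. This proves (16), and with it (17) for every $i\le S/\theta$.

Now take $i=\lfloor S/\theta\rfloor$ and $t=T-i$. By (4), the law of total variance and (5),

$$\frac{2(J^*-J_0)}\theta\ge(1-\sqrt{S\theta})^2\,\theta\sum_{p\le i}E\big|d_{T-p}/\theta-Q_{T-p}\,q\big|^2 .$$

Replacing every $Q_{T-p}$ by $Q_t$ changes the square root of the right side by $o(1)$. The triangle inequality gives

$$E_t|d_{T-p}/\theta-Q_tq|^2\ge(|Q_t|-g_p)_+^2.$$

The function $z\mapsto(|Q_t|-\sqrt z)_+^2$ is convex. Its slope at $y_p^2$ is $-w_p$, where $w_p=(|Q_t|/y_p-1)_+$ is nonincreasing in $p$. Hence (17) yields

$$\theta\sum_{p\le i}(|Q_t|-g_p)_+^2\ge\theta\sum_{p\le i}(|Q_t|-y_p)_+^2-C|Q_t|\sqrt{\theta/\delta}.$$

As $T\to\infty$, $y_{\lceil s/\theta\rceil}$ tends to $\varphi_\delta'(s)$, where

$$\int_\delta^{\varphi_\delta(s)}\frac{da}{\sqrt{2\psi(a)+\delta}}=s .$$

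All estimates are uniform over equilibria, so

$$\liminf\frac{\inf(J^*-J_0)}\theta\ge\frac12\int_0^SE\big[(|Y-1|-\varphi_\delta'(s))_+^2\big]ds .$$

As $\delta\downarrow0$, we have $\varphi_\delta\to\varphi$ and therefore $\varphi_\delta'\to\rho$. Letting $S\to\infty$ completes the proof of Theorem 4. Q.E.D.

The equation $\varphi'=\sqrt{2\psi(\varphi)}$ with $\varphi(0)=0$ explains the fragility. Its zero solution corresponds to the time-consistent plan. The right side is not Lipschitz at zero, and a vanishing tolerance gives access to the positive solution.

## 6 Enforcement without Punishment and without a Last Date

In Theorem 1 a deviation lowers the values of later players, who might prefer to forget it. The next result removes this feature. Its requirement is analogous to the symmetry condition of Kocherlakota [15].

**Theorem 5** *In (B), suppose that $\ell(\varepsilon_T)=o(T)$. There are terminal $\varepsilon_T$-equilibria with $J^*-J_0\to0$ and the following properties.*

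*(i) Past trades affect the policy only through one recursively updated bit.*

*(ii) At every history, $J_t-x_t$ depends only on the market history.*

**Proof** Take $r=\lceil T^{3/5}\rceil$, $R=T^{1/10}$ and $\tau=T-\ell-r$. In Lemma 2, $a=a_\tau$ is at least of order $T^{-3/10}$, and $c=c_\tau$ is deterministic and $O(T^{-1/5})$.

Let $v_t=\theta[1+Q_t]_R\,q$ for $t<\tau$, and $v_t=\hat u_t$ afterwards. By (5) and the fourth-moment bound, the gain of $v$ differs from $G^*$ by $o(1)$ in $L^2$.

For all real $z$ and $h$ we have $|[z(1-h)]_R-[z]_R|\le2R|h|$. For $t<\tau$,

$$m_{t+1}^v=\theta^2\sum_{t<s<\tau}\big(E_{t+1}[1+Q_s]_R-1\big).$$

Deleting the factor $1-\theta\xi_t$ from each $1+Q_s$ makes this expression known at date $t$, and changes it by at most $2\Theta R\theta|\xi_t|$. Therefore, at all market histories and for large $T$,

$$Var_t(P_t'd_t^v+m_{t+1}^v)^{1/2}\le\theta(R+1+2\Theta R)<\kappa a.\tag{18}$$

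Prescribe $v_t$ at every history before $\tau$. Carry a sign $\sigma$, initially $+1$, and start the two-mode policy at $\tau$ with that sign. Obedience keeps the sign. After a deviation to $d$ at a date $t<\tau$, set $\sigma'=\pm\operatorname{sgn}\xi_t$, oriented so that

$$Cov_t(I_t+P_t'd+m_{t+1}^v,\ \sigma')\ge0 .$$

For $t\le\tau$ we have $m_t=m_t^v+\sigma a$ and $j_t=j_t^v-c$. Together with Lemma 2, this gives (i), (ii) and $J^*-J_0\to0$.

It remains to check incentives before $\tau$. Put $V=E_tj_{t+1}^v-c-Cov_t(I_t,m_{t+1}^v)$. By (2), obedience is worth

$$V-\tfrac12Var_t(P_t'd_t^v+m_{t+1}^v).$$

A deviation is worth at most $V-\frac12a^2Var_t(\sigma')$. Since $Var_t(\sigma')\ge Cov(\xi,\operatorname{sgn}\xi)^2=\kappa^2$, inequality (18) makes obedience strictly better. Q.E.D.

The tolerance itself is needed only because there is a last decision. In (B), replace the last period by infinitely many independent subperiods $p=1,2,\dots$, with standardized returns distributed as $\vartheta_pq+\eta$, where $\vartheta_p=2^{-p/2}\theta$. Each subperiod has its own player, and total gains must converge in $L^2$.

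For Gaussian $\eta$ this is a Black-Scholes market in which each decision fixes the discounted amounts invested until the next decision. The decision dates accumulate geometrically at the horizon.

**Theorem 6** *In the subdivided version of (B), every point of $\Omega_0$ is a limit of $(E(x_T)-x_0,Var(x_T))$ along exact equilibria. There are also exact equilibria with $J^*-J_0\le(\Gamma+o(1))\sqrt{\Theta/T}$. In all of these, the prescribed portfolio is the unique best choice at every history.*

**Proof** Put $\gamma=(2^{3/2}-1)/4$ and $D_p=\gamma\kappa\vartheta_p^2$. In subperiod $p$ and mode $\sigma$, hold $(\vartheta_p+\sigma D_p)q$. After a deviation, reset the mode to the sign of the current $\xi$. Direct calculation gives

$$m=\sigma\sum_{k\ge p}\vartheta_kD_k,\qquad j=-\frac12\sum_{k\ge p}D_k^2 .$$

Identity (2) still holds. Since $\gamma<2^{-1/2}$, we have $D_p^2<2\kappa\vartheta_p\vartheta_{p+1}D_{p+1}$. As in Lemma 2, obedience is strictly optimal in every subperiod.

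At the start of the subdivided period, $m=\sigma\kappa\theta^3/4$. This is the last-date value of $m$ in Sections 4 and 5 when $\varepsilon=1/16$, for then $f_1=1/4$. Since $\sum_p\vartheta_p^2=\theta^2$, the Cauchy-Schwarz inequality gives $\sum_pD_p^2\ge(\kappa\theta^2/4)^2$. The value of both modes is thus lowered by one and the same nonnegative constant.

Take the policies constructed for Theorems 3 and 4 with $\varepsilon=1/16$. Wherever they use a mode at the last date, substitute the mode just defined. Wherever they use $\hat u$ at the last date, hold $\vartheta_pq$ in every subperiod, whatever happens.

For an earlier player, this substitution either shifts the values of all choices equally or lowers only the values of deviations. Her strict incentive is preserved. On the equilibrium path, the last period still contributes an independent gain with mean and variance $\theta^2$.

Finally, the argument for (4) applies with the density $\prod(1-\vartheta_p\xi)$ over the subperiods, using their successive values of $\xi$. As $\prod_p(1+\vartheta_p^2)\le e^{\theta^2}$, subdivision raises $J^*$ by only $O(\theta^4)$. Q.E.D.

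Under these policies the gain after subperiod $p$ tends to zero in $L^2$, uniformly over histories. The equilibria do not rely on ever larger threats near the horizon.

## 7 Illustrative Cases

**Example 1** *There are six periods and one risky asset, with $P_t=\frac12\pm1$ independently and with equal probabilities.*

Here $\kappa=1$ and $\hat u_t=0.5$. The incentive condition in the proof of Lemma 2 becomes $D_t^2<a_{t+1}$. It is met by the following values.

| $t$ | 5 | 4 | 3 | 2 | 1 | 0 |
|---|---|---|---|---|---|---|
| $D_t$ | 0.0001 | 0.007 | 0.059 | 0.18 | 0.35 | 0.54 |
| $a_t$ | 0.00005 | 0.00355 | 0.03305 | 0.12305 | 0.29805 | 0.56805 |

The last player loses $5\times10^{-9}$, and every other player acts strictly optimally. The initial position is $1.04$ in one mode and $-0.04$ in the other.

**Example 2** *The function $\psi$ is explicit for symmetric binomial returns and for Gaussian returns.*

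In both cases the supremum over $W$ equals $\frac12|y|^2+\frac12a^2+\kappa a|q+y|$, with $\kappa=1$ and $\kappa=\sqrt{2/\pi}$ respectively. Hence

$$\psi(a)=\begin{cases}\kappa a+(1-\kappa^2)a^2/2,&\kappa a\le1,\\(1+a^2)/2,&\kappa a>1.\end{cases}$$

In the binomial case $\rho(s)=s$ for $s\le\sqrt2$, and $\rho(s)=\cosh(s-\sqrt2+\operatorname{arsinh}1)$ afterwards.

**Example 3** *An investor trades daily for ten years at an annual Sharpe ratio of 0.4, so that $T=2500$ and $\Theta=1.6$.*

The ten-year Sharpe ratio is about $1.99$ under commitment and $1.26$ under $\hat u$. The tolerance $\varepsilon=2^{-1024}$ has $\ell=10$, which is $0.4$ percent of the horizon. The ratio $\ell/T=1/2$ corresponds to $\varepsilon=2^{-2^{1250}}$. Even then, the limiting region $\Omega_{1/2}$ contains the Sharpe ratio $(e^{0.8}-1+0.8)^{1/2}\approx1.42$.

## 8 Conclusions

In the frequently traded markets (A) and (B), the multi-period efficient frontier can be approached with a negligible commitment concerning one trade. For i.i.d. returns, the critical scale of that commitment, the intermediate frontiers and the leading efficiency loss have been determined. The same mechanism sustains inefficient outcomes, so the results do not predict which equilibrium an investor will adopt.

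The constructions use memory of past trades, and nothing is claimed for policies that depend on current wealth alone. The boundary case $\alpha=1$ of Theorem 3 is not treated. Markets without a riskless asset, and the general criteria $U(E(x_T),Var(x_T))$ of [16], are subjects for further study.
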